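\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\al}{{\boldsymbol\alpha}}
\newcommand{\de}{{\boldsymbol\delta}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\gap}{gap}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof\\ for Gap-Based Block Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rates of D\"unner, Parnell and Jaggi for
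block coordinate descent with approximate updates and arbitrary block selection.
The proof treats the duality gap of a block as a supremum over primal steps, and
uses no subgradients and no theorem of convex duality. One comparison of objective
values gives the linear rate with its original constant. One integral then gives
the sublinear rate together with its burn-in time, in place of the usual two-phase
induction. The resulting sublinear bound decays faster in the number of rounds and
needs one assumption fewer. We also correct the constant in the original sublinear
bound, and show by an example that a correction is necessary.
\end{abstract}

\section{Introduction}

An accelerator that holds only part of the training data can work on only one block
of coordinates at a time. The speed of training then depends on which block is
loaded and on how accurately it is optimized. D\"unner, Parnell and
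Jaggi~\cite{duhl} quantified both effects through the share of the duality gap
carried by the block. They obtained a linear rate for strongly convex regularizers
and a sublinear rate for regularizers of bounded support, and built their training
scheme \textsc{DuHL} on these two results.

Their proof has two technical layers. The first constructs a trial point from
subgradients of the conjugate regularizers. This point must exist, is tied to the
gap by the equality case of the Fenchel--Young inequality, and is bounded through
the duality between Lipschitz continuity and bounded support. The second layer
solves a recursion in two phases, with a geometric series for a constant step size
followed by an induction for a decreasing one. This leads to our question:
\textit{Can the same rates be proved without either layer?}

They can. A block update competes with every step on its block, and the gap of the
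block is a supremum over the same steps, so no trial point needs to be constructed.
The recursion need not be solved either. It bounds the speed at which the error
falls, and integrating the reciprocal of that speed bounds the number of rounds.

\paragraph{Related Work.}
The closest work is~\cite{duhl}, which extends the analyses in~\cite{sdca,certs}.
We keep from these papers the use of smoothness and strong convexity along a
segment, and the step size at which the two quadratic terms cancel. The analyses of
adaptive sampling in~\cite{adaptive,bandit} also rest on a conjugate subgradient.

A second line of research concerns conditional gradient methods, where it is
standard to read the gap as the decrease of a linearized
objective~\cite{bcfw,bach}. Pe\~na~\cite{pena} gives a compact treatment of both
regimes for full updates. It too uses a conjugate subgradient and splits the
sublinear analysis into two phases. Comparison with an arbitrary point of the domain
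is familiar from proximal methods~\cite{nesterov,acm}, and appears for Frank--Wolfe
in~\cite{brox}.

The integral we use is the device behind the variable drift theorem for randomized
search heuristics~\cite{mrc,johannsen}; see~\cite{budget} for a version with a fixed
number of steps. The piecewise quadratic progress function to which we apply it is
known from Frank--Wolfe analyses, e.g.~\cite{flexible}. We claim none of these
devices as new. Our contribution is to combine them into a proof of the rates
of~\cite{duhl} from which both layers are absent. No result of the cited papers is
assumed.

\paragraph{Contributions.}
\begin{itemize}
\item We derive the linear rate \cite[Theorem~1]{duhl}, unchanged, directly from the
defining inequalities of smoothness and convexity.
\item We derive the sublinear rate \cite[Theorem~2]{duhl} from a single integral.
The term $t-t_0$ in its denominator improves to $m(\eta t-t_0)$, and the assumption
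$\eta\ge1$ of the original proof is no longer needed.
\item We show that the constant printed in the sublinear rate is too small by a
factor of the order of the block size $m$, and supply a valid one.
\end{itemize}

\section{Learning Problem}

As in~\cite{duhl}, the problem is
\begin{equation}\label{eq:problem}
\min_{\al\in\R^n}\ \cO(\al):=f(A\al)+g(\al),
\qquad g(\al)=\sum_{i=1}^n g_i(\alpha_i),
\end{equation}
with data $A=[\av_1,\dots,\av_n]\in\R^{d\times n}$. We assume that a minimizer
$\al^\star$ exists. The function $f:\R^d\to\R$ is convex and $L$-smooth, so that for
all $\vv,\uv\in\R^d$
\begin{equation}\label{eq:smooth}
0\le f(\vv+\uv)-f(\vv)-\nabla f(\vv)^\top\uv\le\tfrac L2\|\uv\|^2 .
\end{equation}
Each $g_i:\R\to\R\cup\{+\infty\}$ is $\mu$-strongly convex, where $\mu=0$ means
convex. Thus for $s\in[0,1]$, whenever $g(\al)$ and $g(\al+\de)$ are finite,
\begin{equation}\label{eq:convex}
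g(\al+s\de)\le(1-s)g(\al)+s\,g(\al+\de)-\tfrac\mu2s(1-s)\|\de\|^2 .
\end{equation}
We say that $g_i$ has \emph{$B$-bounded support} if it equals $+\infty$ outside
$[-B,B]$.

\paragraph{Duality Gap.}
Fix $\al$ with $g(\al)<\infty$ and let $\wv:=\nabla f(A\al)$. The coordinate-wise
gaps are
\[
\gap_i(\alpha_i):=\alpha_i\av_i^\top\wv+g_i(\alpha_i)+g_i^*(-\av_i^\top\wv),
\qquad\text{where } g_i^*(y):=\sup_u\,[\,uy-g_i(u)\,].
\]
They are non-negative, and finite if $\mu>0$ or the supports are bounded. Substitute
$u=\alpha_i+\delta_i$ and sum over a block $\cP\subseteq[n]$. The suprema are over
separate variables, so
\begin{equation}\label{eq:sup}
\sum_{i\in\cP}\gap_i(\alpha_i)=\sup_{\de\text{ a step on }\cP}\ell(\de),
\qquad \ell(\de):=g(\al)-g(\al+\de)-\wv^\top A\de .
\end{equation}
Here a \emph{step on $\cP$} is a vector $\de$ that vanishes outside $\cP$ and has
$g(\al+\de)<\infty$. Taking $\cP=[n]$ and using the left half of~\eqref{eq:smooth},
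\begin{equation}\label{eq:cert}
\sum_{i\in[n]}\gap_i(\alpha_i)\ \ge\ \ell(\al^\star-\al)\ \ge\ \cO(\al)-\cO(\al^\star).
\end{equation}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $A_{[\cP]}$ for the submatrix with columns in
$\cP$. Vector norms are Euclidean and logarithms are natural.

\section{Approximate Block Coordinate Descent}

\subsection{Algorithm Description}

Algorithm~\ref{alg} is the scheme of~\cite{duhl}. The choice of the block may be
random and may depend on the whole past.

\begin{algorithm}[ht]
\caption{Approximate block coordinate descent~\cite{duhl}}\label{alg}
\begin{algorithmic}[1]
\STATE fix $\al^{(0)}$ with $g(\al^{(0)})<\infty$ \quad (in~\cite{duhl}, $\al^{(0)}=\mathbf 0$)
\FOR{$t=0,1,2,\dots$}
\STATE choose a block $\cP\subseteq[n]$ of size $m$
\STATE obtain $\al^{(t+1)}$ from $\al^{(t)}$ by a $\theta$-approximate update on $\cP$
\ENDFOR
\end{algorithmic}
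\end{algorithm}

\begin{definition}[$\theta$-Approximate Update]
Let $\theta\in[0,1]$. An update of the coordinates in $\cP$ is
\emph{$\theta$-approximate} if it achieves at least the fraction $\theta$ of the
best decrease available on $\cP$, that is,
\begin{equation}\label{eq:theta}
\cO(\al^{(t)})-\cO(\al^{(t+1)})\ \ge\ \theta\,\big[\cO(\al^{(t)})-\cO(\al^{(t)}+\de)\big]
\quad\text{for every step $\de$ on $\cP$.}
\end{equation}
\end{definition}

This is \cite[Definition~1]{duhl}, rearranged. The case $\de=\mathbf0$ shows that the
suboptimality $\epsilon^{(t)}:=\cO(\al^{(t)})-\cO(\al^\star)$ never increases.

\subsection{Convergence Analysis}

The quality of the block chosen in round $t$ is measured by
\begin{equation}\label{eq:rho}
\rho_{t,\cP}:=\frac{\frac1m\sum_{i\in\cP}\gap_i(\alpha_i^{(t)})}
{\frac1n\sum_{i\in[n]}\gap_i(\alpha_i^{(t)})}\ \in\ \Big[0,\frac nm\Big],
\end{equation}
which we set to $n/m$ if all gaps vanish. The rates involve two constants,
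\[
\eta:=\inf_t\ \theta\,\Exp\big[\rho_{t,\cP}\,\big|\,\al^{(t)}\big]
\qquad\text{and}\qquad
\sigma:=\max_{\cP}\|A_{[\cP]}\|_{op}^2 .
\]
As is implicit in~\cite{duhl}, both are deterministic: the infimum also ranges over
the possible iterates, and the maximum is over the blocks that can be chosen.

\begin{theorem}\label{thm:linear}
If the $g_i$ are $\mu$-strongly convex with $\mu>0$, then the iterates of
Algorithm~\ref{alg} satisfy, for all $t\ge0$,
\[
\Exp[\epsilon^{(t)}]\le\Big(1-\eta\,\frac mn\,\frac{\mu}{\sigma L+\mu}\Big)^t\epsilon^{(0)} .
\]
\end{theorem}

Without strong convexity, the rate depends on how long a step can be. Call
$\gamma>0$ a \emph{curvature bound} if $L\|A\de\|^2\le\gamma$ for every step $\de$
from an iterate on the block chosen there. If every $g_i$ has $B$-bounded support,
then $\|\de\|^2\le m(2B)^2$, so one can take $\gamma=4mLB^2\sigma$.

\begin{theorem}\label{thm:sublinear}
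Let the $g_i$ have bounded support, let $\gamma$ be a curvature bound, and let
$\eta>0$. Put
$t_0:=\max\big\{0,\frac nm\log\frac{2\eta m\epsilon^{(0)}}{n\gamma}\big\}$.
Then the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:new}
\Exp[\epsilon^{(t)}]\le\frac1{\eta m}\,\frac{2\gamma n^2}{2n+m(\eta t-t_0)}
\qquad\text{for all } t\ge t_0/\eta .
\end{equation}
In particular, if $\eta\ge1$, then
\begin{equation}\label{eq:old}
\Exp[\epsilon^{(t)}]\le\frac1{\eta m}\,\frac{2\gamma n^2}{2n+t-t_0}
\qquad\text{for all } t\ge t_0 .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:printed}
Theorem~\ref{thm:linear} is \cite[Theorem~1]{duhl}. Inequality~\eqref{eq:old} is
\cite[Theorem~2]{duhl} with two repairs, and Appendix~\ref{app:examples} shows that
it is false if either is omitted. First, the condition $\eta\ge1$ is assumed in the
proof in~\cite{duhl} but is missing from the statement. Second, that proof uses
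$\gamma$ as a curvature bound, as we do, but gives it the value $2LB^2\sigma$ on the
basis of the estimate $\|\de\|^2\le2B^2$. Whenever this estimate holds,
Theorem~\ref{thm:sublinear} gives the printed constant. It does not follow from
$B$-bounded support of the $g_i$, however. If $B$ is instead taken to bound the norm
of a whole block of coordinates, then Theorem~\ref{thm:sublinear} applies with
$\gamma=4LB^2\sigma$. We do not decide whether $4$ can be lowered to $2$ under that
stronger hypothesis.
\end{remark}

\section{Heterogeneous Training}

\textsc{DuHL} selects blocks from stored, possibly outdated gap values. This is
covered above, since the selection may depend on the past. It also changes the
function that is minimized on the block.

\paragraph{Local Subproblem.}
At $\al=\al^{(t)}$, the accelerator computes a $\theta$-approximate update for the
model
\[
\tilde\cO(\al+\de):=f(A\al)+\wv^\top A\de+\tfrac L2\|A\de\|^2+g(\al+\de).
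\]
We have $\cO\le\tilde\cO$, with equality at $\al$. Hence~\eqref{eq:theta} holds with
$\tilde\cO$ in place of $\cO$ on its right-hand side. That side enters our proof
only through inequality~\eqref{eq:compare} below, whose first step is to replace
$\cO$ by $\tilde\cO$. Both theorems therefore hold for these updates too.

\section{Conclusion}

Both rates for gap-based block selection follow from one fact: the guarantee of an
approximate update and the gap of a block range over the same set of steps. With
strong convexity, this makes the expected error contract. Without it, this bounds the
speed at which the expected error falls, and one integral yields both the burn-in
time and the $1/t$ decay.

\appendix
\part*{Appendix}

Appendix~\ref{app:proofs} proves both theorems. Appendix~\ref{app:examples} contains
the two examples behind Remark~\ref{rem:printed}; the proofs do not depend on it.

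\section{Proofs}\label{app:proofs}

Write $e_t:=\Exp[\epsilon^{(t)}]$ and $q:=\eta m/n\in[0,1]$.

\subsection{Key Lemma}

\begin{lemma}\label{lem:key}
Let $s\in[0,1]$ and $R\ge0$ be constants such that, in round $t$, every step $\de$ on
the chosen block satisfies
$\frac L2s^2\|A\de\|^2-\frac\mu2s(1-s)\|\de\|^2\le R$. Then
\[
e_{t+1}\le(1-qs)\,e_t+R .
\]
\end{lemma}

\begin{proof}
Let $\al=\al^{(t)}$. For every step $\de$ on $\cP$, inequalities~\eqref{eq:smooth}
and~\eqref{eq:convex} give
\begin{equation}\label{eq:compare}
\cO(\al)-\cO(\al+s\de)\ \ge\ s\,\ell(\de)-\tfrac L2s^2\|A\de\|^2+\tfrac\mu2s(1-s)\|\de\|^2
\ \ge\ s\,\ell(\de)-R .
\end{equation}
Apply~\eqref{eq:theta} to the step $s\de$ and take the supremum over $\de$.
By~\eqref{eq:sup}, and then by~\eqref{eq:rho} and~\eqref{eq:cert},
\[
\epsilon^{(t)}-\epsilon^{(t+1)}\ \ge\ \theta s\sum_{i\in\cP}\gap_i(\alpha_i)-\theta R
\ \ge\ \theta\rho_{t,\cP}\,\frac mn\,s\,\epsilon^{(t)}-R .
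\]
Now take expectations, using $\theta\,\Exp[\rho_{t,\cP}\mid\al^{(t)}]\ge\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

For $s=\mu/(\sigma L+\mu)$ we have $s\sigma L=\mu(1-s)$. Since
$\|A\de\|^2\le\sigma\|\de\|^2$, Lemma~\ref{lem:key} applies with $R=0$ in every round.
Hence $e_t\le(1-qs)^te_0$. \qed

\subsection{Proof of Theorem~\ref{thm:sublinear}}

Put $x_k:=qe_k/\gamma$. We may assume $x_t>0$, so that $x_0\ge\dots\ge x_t>0$.
Lemma~\ref{lem:key} with $s=\min\{1,x_k\}$ and $R=\gamma s^2/2$ gives
\[
x_k-x_{k+1}\ge q\,h(x_k),
\qquad\text{where}\quad
h(x):=\begin{cases}x^2/2,&0<x\le1,\\ x-1/2,&x\ge1.\end{cases}
\]
As $h$ is positive and increasing, the integral of $1/h$ over $[x_{k+1},x_k]$ is at
least $q$ for each $k<t$. Moreover
$\int_1^{x_0}dx/h(x)\le\max\{0,\log2x_0\}=\frac mnt_0$, because this integral is
negative if $x_0<1$ and equals $\log(2x_0-1)$ otherwise. Therefore
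\[
\int_{x_t}^1\frac{dx}{h(x)}
=\int_{x_t}^{x_0}\frac{dx}{h(x)}-\int_1^{x_0}\frac{dx}{h(x)}
\ \ge\ qt-\frac mnt_0=\frac mn(\eta t-t_0)\ \ge\ 0 .
\]
So $x_t\le1$, and the left-hand side equals $2/x_t-2$. Solving for $e_t=\gamma x_t/q$
gives~\eqref{eq:new}. If $\eta\ge1$ and $t\ge t_0$, then
$m(\eta t-t_0)\ge t-t_0\ge0$, which gives~\eqref{eq:old}. \qed

\section{Examples}\label{app:examples}

In both examples we use that the right-hand side of~\eqref{eq:old} is at most
$\gamma n/(\eta m)$.

\paragraph{a) The factor $m$ in $\gamma$.}
Let $m\ge2$ and $n=2m$, and consider
\[
f(A\al)=\frac12\sum_{j=1}^m(\alpha_{2j-1}-\alpha_{2j})^2,
\qquad
g_i(\alpha_i)=\begin{cases}(1-\alpha_i)/16,&|\alpha_i|\le1,\\ +\infty,&\text{otherwise},\end{cases}
\]
with $f=\frac12\|\cdot\|^2$. Start at $\mathbf0$, draw the blocks independently and
uniformly, and update exactly. Then $L=B=\theta=\eta=1$ and $\sigma=2$. The optimal
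value is $0$, attained at the all-ones vector, and $\epsilon^{(0)}=m/8$.

The objective separates over the $m$ pairs $\{2j-1,2j\}$. A block contains a given
pair with probability $\frac{m(m-1)}{n(n-1)}<\frac14$. If it contains just one
coordinate of the pair, that coordinate moves to $\min\{1,b+\frac1{16}\}$, where $b$
is the value of its partner. So with probability at least $(3/4)^8>\frac1{10}$, both
coordinates are at most $\frac12$ after eight rounds, and the pair then contributes
at least $\frac1{16}$ to the objective. Thus
\[
\Exp[\epsilon^{(8)}]>m/160 .
\]
For $\gamma=m/400$, however, we have $t_0=2\log50<8$, and~\eqref{eq:old} would give
$\Exp[\epsilon^{(8)}]\le m/200$. Hence~\eqref{eq:old} fails for $\gamma=m/400$, while
by Theorem~\ref{thm:sublinear} it holds for $\gamma=8m$. At $m=1600$ the failing
value is $\gamma=4=2LB^2\sigma$, the constant printed in~\cite{duhl}.

\paragraph{b) The condition $\eta\ge1$.}
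Let $n=m=1$, $A=1$ and $f(v)=v^2/2$. Let $g(\alpha)=-K\alpha$ on $[-1,1]$ and
$+\infty$ elsewhere, with $K\ge1$. Start at $0$, so that $\epsilon^{(0)}=K-\frac12$,
and let every update exactly halve the suboptimality. Then $\theta=\eta=\frac12$.
Fix any $\gamma>0$; for instance, $\gamma=4$ is a curvature bound for every $K$. For
large $K$ we have $t_0=\log(\epsilon^{(0)}/\gamma)$, and at $t=\lceil t_0\rceil$
\[
\epsilon^{(t)}=2^{-t}\epsilon^{(0)}\ \ge\ \frac\gamma2\Big(\frac{\epsilon^{(0)}}\gamma\Big)^{1-\log2}.
\]
This is unbounded as $K\to\infty$, whereas~\eqref{eq:old} would give
$\epsilon^{(t)}\le2\gamma$. So for $\eta<1$ a longer burn-in than $t_0$ can be
necessary, and~\eqref{eq:new} provides one.

\end{document}
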